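# How Far a Portfolio Can Beat Its Best Solver in Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio shares a budget of noisy function evaluations among several solvers. Cauwet, Liu, Rozière and Teytaud proved that if every solver has simple regret $(1+o(1))C_i/n^{\alpha_i}$ and the best one is unique, then a portfolio can do asymptotically as well as that solver.

We show that the same hypothesis allows much more. If the objective is smooth near its minimizer and grows at least like a power of the distance to it, a portfolio can divide the regret of the best solver by any prescribed factor, outside a set of budgets of logarithmic density zero. In dimension $d\ge2$ the exceptional budgets cannot be removed in general, and we find their exact cost in the following setting. The objective is strongly convex and $C^k$, $k\ge3$, with an interior minimizer; the noise is Gaussian; and the best solver has regret $(1+O(n^{-\delta}))C/n^\alpha$, with $\alpha>1-1/k$ and a known $0<\delta\le(k-2)/(2k)$. If $\rho_n$ is the regret of the portfolio divided by that of the best solver, the best possible almost sure guarantee is
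$$\sum_{n\le N}\frac{\rho_n}{n}\le\left(\frac{d-1}{\alpha\log(1+2\delta/\alpha)}+o(1)\right)\log\log N .$$
Matching the best solver gives $\log N$.

## 1 Introduction

Several solvers are usually available for a noisy optimization problem, and their convergence rates depend on the unknown objective. A portfolio runs them together and is judged against the best of them, run alone with the whole budget. This paper asks how far below that benchmark a portfolio can go.

### 1.1 Noisy optimization

With additive noise, finite difference methods have simple regret decreasing like a power of the number $n$ of evaluations [10]. On strongly convex functions with $k$ derivatives, the minimax exponent is $1-1/k$ [12]. We treat solvers as black boxes and use only the hypothesis under which [5] states its applications: the regret of each solver is almost surely equivalent to a power of $n$.

This hypothesis is strong because it is two-sided. It gives the *value* of the objective at every past recommendation, up to a small relative error. For fast solvers, this is more accurate than resampling could ever be within the budget. We exploit this information.

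### 1.2 Algorithm selection and extrapolation

**Selection with lag.** The closest work is [5]. Its portfolios compare old recommendations, which are cheap to tell apart, and follow the current recommendation of the winner. On a log-log plot, NOPA is shifted by $\log M$ from the best of its $M$ solvers. INOPA is shifted by $\log M'$, where $M'$ counts the optimal solvers. We work in the case $M'=1$, where INOPA loses nothing, and we reuse its way of distributing the budget.

**Portfolios that outperform their members.** Gains over every member are observed experimentally in [5] and [9]. They are attributed to the variability of runs and to complementarity across problems. Our gain needs neither: it occurs for one deterministic solver on one function.

**Convergence acceleration.** Richardson extrapolation [3] and its vector generalizations [14] need an asymptotic expansion of the error *vector*. Anderson-type methods [1, 13] rely on an underlying fixed point iteration. Here only the *size* of the error is regular, and its direction is arbitrary. Delahaye and Germain-Bonne [8] showed that no transformation accelerates all logarithmically convergent sequences. Our negative results are in that spirit, but they allow additional noisy queries.

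**Tools.** We borrow maximal determinants [2], the potential argument of linear bandits [7], the poisedness constant of derivative-free optimization [6], and Assouad's method for lower bounds [15].

Our contributions are the following.

1. On smooth functions with power growth, any prescribed *negative* shift is attainable at almost all budgets, in logarithmic density (Theorem 1).
2. With a nondegenerate minimum and a known polynomial bound on the remainder, $\sum_{n\le N}\rho_n/n$ drops from $\log N$ to order $\log\log N$. The slope itself can then be improved at most budgets (Theorem 2).
3. For $\alpha>1-1/k$, no portfolio improves the constant in this bound. For $\alpha>1$ and $d\ge2$, "density zero" in Theorem 1 cannot be replaced by any rate (Theorem 3).

To our knowledge, neither the upper nor the lower bounds were known.

### 1.3 Outline of this paper

Section 2 gives the model, the algorithms and their analysis. Section 3 concludes.

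## 2 Algorithms and analysis

### 2.1 Notations

The domain $\mathcal D\subset\mathbb R^d$ is compact. The noise-free objective is $f$, its minimizer is $x^*$, and $SR(x)=f(x)-f(x^*)$. An evaluation at $x$ returns $f(x)$ plus fresh centered noise of variance at most $1$. The Euclidean norm is $\|\cdot\|$, and "a.s." means almost surely. The *upper logarithmic density* of $S\subset\mathbb N^*$ is
$$\overline{\mathrm{ld}}(S)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in S,\ n\le N}\frac1n .$$
It is the share of the horizontal axis that $S$ occupies on a log-log plot.

### 2.2 Definitions and criteria

There are $M\ge1$ solvers. After $n$ evaluations of its own, solver $i$ recommends $\tilde x_{i,n}\in\mathcal D$, and $SR_{i,n}=SR(\tilde x_{i,n})$.

**Definition 1 (Portfolio).** A portfolio spends each unit of budget either advancing one solver by one evaluation, or evaluating $f$ at a point of its choice. It sees the resulting queries, values and recommendations, but not the code of the solvers. It may be randomized. After $n$ units it recommends a point $\hat x_n\in\mathcal D$.

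**Definition 2 (Relative regret and area).**
$$\rho_n=\frac{SR(\hat x_n)}{\min_i SR_{i,n}},\qquad A_N=\sum_{n\le N}\frac{\rho_n}{n}.$$
We omit the finitely many $n$ at which the denominator vanishes.

We use two hypotheses on the solvers.

- **(H)** A.s., $SR_{i,n}=(1+o(1))C_in^{-\alpha_i}$ for all $i$, with $C_i>0$ and $\alpha_i\ge0$. We put $\alpha=\max_i\alpha_i$ and $C=\min\{C_i:\alpha_i=\alpha\}$. We assume that $\alpha>0$ and that exactly one solver has the parameters $(\alpha,C)$. It is called *optimal*, and its recommendations are written $x_n$.
- **(H$_\delta$)** (H) holds and, a.s., $SR(x_n)=(1+O(n^{-\delta}))Cn^{-\alpha}$.

We also use two hypotheses on the objective.

- **(S)** $f$ is $C^\infty$ near $x^*$, and $SR(x)\ge c\|x-x^*\|^\nu$ on $\mathcal D$ for some $c,\nu>0$.
- **(N$_k$)** For an integer $k\ge3$, $f$ is $C^k$ near $x^*$, which is interior to $\mathcal D$, and $SR(x)\ge c\|x-x^*\|^2$ on $\mathcal D$ for some $c>0$. The matrix $H=\frac12\nabla^2f(x^*)$ is then positive definite.

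Neither requires convexity, and (S) allows a degenerate Hessian. Throughout, $a=\alpha/2$ and $\lambda=1+2\delta/\alpha$.

Under (H), INOPA has $\rho_n\to1$, which corresponds to $A_N\sim\log N$. A bound $\rho_n\le\epsilon$ corresponds to a shift of $-\alpha^{-1}\log(1/\epsilon)$.

### 2.3 Portfolio algorithms

Algorithm 1 distributes the budget. It calls a recommendation rule, Algorithm 2 or Algorithm 3, which makes no evaluations. Ties are broken by any measurable rule.

#### 2.3.1 Distribution of the budget

**Algorithm 1.** For stages $j=1,2,\dots$:

1. Advance every solver to at least $4j$ evaluations. For all $i$ and $l\in\{j,2j,4j\}$, let $\hat f_{i,l}$ be the mean of $\lceil2^{j/2}\rceil$ fresh evaluations at $\tilde x_{i,l}$.
2. Select a solver $i$ minimizing $\hat f_{i,j}$. Set
$$\hat\alpha=\hat\alpha_j=\log_2\frac{\hat f_{i,j}-\hat f_{i,2j}}{\hat f_{i,2j}-\hat f_{i,4j}},$$
or $\hat\alpha_j=1$ if this is not a positive number.
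3. (Only with Algorithm 3.) Compute a symmetric estimate $\hat H$ of $\frac12\nabla^2f$ at the current recommendation of solver $i$. Use a fixed finite difference formula that is exact on polynomials of degree less than $k$, with step $2^{-j/(2k)}$ and $\lceil2^j/j^2\rceil$ evaluations per node. If a node is outside $\mathcal D$ or the result is not positive definite, set $\hat H=I$.
4. Advance solver $i$ by $2^j$ evaluations, called *main steps*. After each one, let $n$ be the solver's evaluation count, and recommend the output $y_n$ of the rule applied to its first $n$ recommendations.

The recommendation does not change outside main steps. In the two rules, $x_1,\dots,x_n$ denote the recommendations of the selected solver.

#### 2.3.2 Polynomial extrapolation

The first rule fits a polynomial to the values that (H) predicts along the trajectory. Among the points that look much better than $x_n$, it picks the one where the fit is most reliable.

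**Algorithm 2** (parameters $0<\epsilon<1$ and $\zeta\ge0$).

1. Let $s$ be the least integer with $s\ge1+\hat\alpha_j+1/\hat\alpha_j$ for all stages $j$ so far. Let $q$ be the least positive integer with $\|x_l-x_m\|\le q\,l^{-1/q}$ for all $l\le m\le n$.
2. Let $\mathcal P$ be the space of polynomials of degree at most $qs$, and $p=\dim\mathcal P$. Put $K=\lceil4/\epsilon\rceil^s$ and $B=p\exp(sp(1+\log K)/\zeta)$, with $B=\infty$ if $\zeta=0$.
3. For $P\in\mathcal P$ and $y\in\mathcal D$, define
$$\|P\|_n=\max_{m\le n}(m/n)^s|P(x_m)|,\qquad \Lambda_n(y)=\sup\{|P(y)|:\|P\|_n\le1\}.$$
4. Choose $\hat P_n\in\mathcal P$ minimizing $\max_{m\le n}(m/n)^s\,|P(x_m)-(n/m)^{\hat\alpha}|$.
5. Minimize $\Lambda_n$ over
$$\mathcal Y_n=\{y\in\mathcal D:\ \|y-x_n\|\le qn^{-1/q},\ \hat P_n(y)\le\epsilon/2\}.$$
Output a minimizer if the minimum is finite and at most $B$. Otherwise output $x_n$.

If $\mathcal Y_n$ is nonempty the minimum is attained, since $\mathcal Y_n$ is compact and $\Lambda_n$ is lower semicontinuous.

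#### 2.3.3 Trilateration

Near a nondegenerate minimum, the regret is a squared distance to $x^*$. Whenever the solver moves in some direction, the change of this distance reveals the coordinate of $x^*$ in that direction. The second rule collects these coordinates.

**Algorithm 3** (parameters $\delta$ and $\kappa$, where $\kappa$ may depend on $N$). The counts $n$ are grouped in *epochs*. A new epoch begins when the previous one ends or the selected solver changes. At the first count $N$ of an epoch, set
$$\bar a=\hat\alpha/2,\quad \bar\lambda=1+\delta/\bar a,\quad \gamma=N^{-\kappa},\quad N'=\max\{2N,\lfloor(N\gamma^{(d+1)/\bar a})^{\bar\lambda}\rfloor\}.$$
Start with $V=\{0\}$ and an empty list of pairs. For $N\le n<N'$, with $|\cdot|$ the norm defined by the current $\hat H$:

1. While there are $N/2\le l<m\le n$ such that $w_{lm}=l^{\bar a}(x_l-x_m)$ is at Euclidean distance more than $\gamma$ from $V$, add $(l,m)$ to the list and replace $V$ by $V+\mathbb Rw_{lm}$.
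2. Put $\ell=\lceil n^{1/\bar\lambda}\rceil$, $u=|x_\ell-x_n|^2$, $u'=|x_{2\ell}-x_n|^2$ and $\hat R_m=u\,(\ell/m)^{\log_2(u/u')}$.
3. Output the point $y\in x_n+V$ such that, for every listed pair,
$$|x_l-y|^2-|x_m-y|^2=\hat R_l-\hat R_m .$$
If step 2 is undefined or $y\notin\mathcal D$, output $x_n$.

The equations of step 3 are linear in $y$. They have a unique solution in $x_n+V$, because the listed $w_{lm}$ form a basis of $V$.

### 2.4 Theoretical analysis

#### 2.4.1 Preliminary

**Lemma 1.** *Under (H), Algorithm 1 satisfies the following a.s.*

*(a) The optimal solver is selected at all large stages, and $\hat\alpha_j\to\alpha$.*

*(b) The budgets $b$ that are not main steps of the optimal solver satisfy $\sum1/b<\infty$. At budget $b$, this solver has had $n(b)=(1-o(1))b$ evaluations.*

*(c) Assume also (N$_k$) and (H$_\delta$), with $\delta\le\min\{a,(k-2)/(2k)\}$. The estimates in use at count $n$ satisfy $|\hat\alpha-\alpha|=O((\log n)^{-\delta})$ and $\|\hat H-H\|=O(n^{-\delta}\log^2n)$.*

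*Proof.* By Chebyshev's inequality, all the means in step 1 are within $2^{-j/8}$ of their expectations, except with probability $3M2^{-j/4}$. By Borel–Cantelli, this holds at all large stages. Every non-optimal solver has $SR_{i,j}-SR(x_j)\ge c'j^{-\alpha}$ for some $c'>0$ and all large $j$. Moreover,
$$\frac{SR(x_j)-SR(x_{2j})}{SR(x_{2j})-SR(x_{4j})}\to2^\alpha,$$
with numerator and denominator of order $j^{-\alpha}$. This proves (a). Under (H$_\delta$) the error in this limit is $O(j^{-\delta})$.

Steps 1–3 of stage $j$ cost $O(2^j/j^2)$ evaluations and come after at least $2^j-2$ others. This gives (b), and shows that $n=\Theta(2^j)$ during stage $j$.

By Chebyshev and Borel–Cantelli again, the means in step 3 are eventually within $j^22^{-j/2}$ of their expectations. With $h=2^{-j/(2k)}$, and $x$ the point where the Hessian is estimated,
$$\|\hat H-H\|=O\big(h^{k-2}+j^22^{-j/2}h^{-2}+\|x-x^*\|\big)=O\big(j^22^{-j(k-2)/(2k)}+2^{-ja}\big).$$
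This proves (c). ∎

Put $\bar\rho_n=SR(y_n)/(Cn^{-\alpha})$. By Lemma 1, $\rho_b=(1+o(1))\bar\rho_{n(b)}$. Distinct main steps $b$ of the optimal solver have distinct counts $n(b)\le b$, and the other budgets have a finite harmonic sum. So it suffices to prove our upper bounds for $\bar\rho_n$: bounds on the upper limit, on densities and, when $\bar\rho_n$ is bounded, on the area.

The next lemma says that a polynomially bounded sequence can rarely leave the region spanned by its past.

**Lemma 2.** *Let $v_1,v_2,\dots$ be nonzero vectors in a normed space of dimension $p$, with $\|v_m\|=O(m^s)$. Let $K\ge2$ be an integer and $L>1$. Call $n$ good if $v_{Kn}$ is a linear combination of at most $p$ of $v_1,\dots,v_n$, with coefficients in $[-L,L]$. The other $n$ have upper logarithmic density at most $sp(1+\log K)/\log L$.*

*Proof.* Let $W$ be the span of the whole sequence. It is spanned by $v_1,\dots,v_{n_0}$ for some $n_0$. Fix a basis of $W$. For $n\ge n_0$, let $\Delta_n>0$ be the largest absolute determinant of $\dim W$ vectors among $v_1,\dots,v_n$. Then $\Delta_n$ is nondecreasing and $\Delta_n=O(n^{sp})$.

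Expand $v_{Kn}$ in a family that attains $\Delta_n$. By Cramer's rule, the coefficients are at most $\Delta_{Kn}/\Delta_n$ in absolute value. So $n$ is good when this ratio is at most $L$.

Write $\log(\Delta_{Kn}/\Delta_n)=\sum_{m=n}^{Kn-1}\log(\Delta_{m+1}/\Delta_m)$. Since $\sum_{m/K<n\le m}1/n\le1+\log K$,
$$\sum_{n=n_0}^N\frac1n\log\frac{\Delta_{Kn}}{\Delta_n}\le(1+\log K)\log\frac{\Delta_{KN}}{\Delta_{n_0}}\le sp(1+\log K)\log N+O(1).$$
Markov's inequality concludes. ∎

#### 2.4.2 An arbitrary negative shift

**Theorem 1.** *Assume (H) and (S). Algorithms 1 and 2, with parameters $\epsilon\in(0,1)$ and $\zeta\ge0$, satisfy a.s.:*

*(i) $\overline{\mathrm{ld}}\{n:\rho_n>\epsilon\}\le\zeta$;*

*(ii) if $\zeta>0$, then $\limsup\rho_n\le1$.*

With $\zeta=0$, the portfolio beats its best solver by the factor $1/\epsilon$ at almost all budgets. With $\zeta>0$, it does so outside a share $\zeta$ of the budgets, and it is asymptotically never worse. It needs no knowledge of $\alpha$, $C$, $\nu$ or the speed of convergence in (H).

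*Proof.* We work on a run where (H) and Lemma 1 hold.

**Step 1: the parameters stabilize.** Since $\hat\alpha_j\to\alpha>0$, the integer $s$ is eventually constant, and $s\ge1+\alpha+1/\alpha$. By (H) and (S), $\|x_m-x^*\|=O(m^{-\alpha/\nu})$. So $q$ is bounded. It is nondecreasing once the selection has settled, hence eventually constant. Then $\mathcal P$, $K$ and $B$ are constant too, and
$$\|x_l-x_m\|\le ql^{-1/q}\quad\text{and}\quad\|x_l-x^*\|\le ql^{-1/q}\qquad\text{for all }l\le m. \tag{1}$$

**Step 2: the fit is accurate where $\Lambda_n$ is bounded.** Let $T\in\mathcal P$ be the Taylor polynomial of $SR$ at $x^*$. Uniformly for $y\in\mathcal D$ with $\|y-x^*\|\le2qm^{-1/q}$,
$$SR(y)-T(y)=O(m^{-s})=o(m^{-\alpha}). \tag{2}$$
Hence $G_n=n^\alpha T/C$ satisfies $G_n(x_m)=(1+\tau_m)(n/m)^\alpha$, where $\tau_m\to0$. As $s-\alpha\ge1$ and $s-\hat\alpha\ge1$,
$$(m/n)^s\,|G_n(x_m)-(n/m)^{\hat\alpha}|\le\frac mn|\tau_m|+|\hat\alpha-\alpha| .$$
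The maximum of the right side over $m\le n$ tends to $0$. Since $\hat P_n$ fits at least as well as $G_n$, we get $\eta_n:=\|\hat P_n-G_n\|_n\to0$. With (1) and (2), this gives
$$\left|\frac{SR(y)}{Cn^{-\alpha}}-\hat P_n(y)\right|\le\eta_n\Lambda_n(y)+o(1), \tag{3}$$
uniformly over $y\in\mathcal D$ with $\|y-x_n\|\le qn^{-1/q}$ and $\Lambda_n(y)<\infty$.

If $B<\infty$, then either $y_n=x_n$, or (3) gives $\bar\rho_n\le\epsilon/2+o(1)$. This proves (ii).

**Step 3: the solver's future supplies a candidate.** Apply Lemma 2 to the linear forms $v_m:P\mapsto m^sP(x_m)$ on $\mathcal P$. Take $L=B/p$ if $\zeta>0$, and any $L>1$ if $\zeta=0$.

If $\|P\|_n\le1$, then $|v_m(P)|\le n^s$ for all $m\le n$. So for good $n$ we have $\Lambda_n(x_{Kn})\le pL$. Since $s\alpha\ge1$, we have $K^{-\alpha}\le\epsilon/4$. By (1) and (3), $x_{Kn}\in\mathcal Y_n$ for all large good $n$.

The algorithm has not seen $x_{Kn}$. But it minimizes $\Lambda_n$ over $\mathcal Y_n$, so its output satisfies $y_n\in\mathcal Y_n$ and $\Lambda_n(y_n)\le pL$. By (3), $\bar\rho_n\le\epsilon/2+o(1)$ along the good $n$.

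The other $n$ have upper density at most $sp(1+\log K)/\log L$. This equals $\zeta$ when $\zeta>0$. When $\zeta=0$, let $L\to\infty$. ∎

#### 2.4.3 The $\log\log N$ bound

**Theorem 2.** *Assume (N$_k$) and (H$_\delta$), with $0<\delta\le\min\{\alpha/2,(k-2)/(2k)\}$. Algorithms 1 and 3, given $k$ and $\delta$, satisfy the following a.s.*

*(i) With $\kappa=1/\log\log(N+16)$ in the epoch that starts at $N$,*
$$\limsup_{N\to\infty}\frac{A_N}{\log\log N}\le\frac{d-1}{\alpha\log(1+2\delta/\alpha)} .$$

*(ii) With a constant $0<\kappa\le\delta/(4d+4)$, there is $c=c(\alpha,\kappa)>0$ such that*
$$\overline{\mathrm{ld}}\{n:\rho_n>n^{-c}\}\le2(d-1)\alpha\kappa/\delta .$$
*If $d=1$, this set is finite.*

*In both cases, $\limsup\rho_n\le1$.*

Part (i) implies that $\rho_n\to0$ in logarithmic density. Part (ii) gives a slope strictly better than that of every solver, outside an arbitrarily small share of the budgets.

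*Proof.* Let $r_m=\sqrt C\,m^{-a}$. Consider an epoch $[N,N')$ with $N$ large. By Lemma 1, $\log N'/\log N\to\mu$, where $\mu=\lambda$ in case (i), and
$$\mu=\lambda\,(1-(d+1)\kappa/a)\in[1+\delta/\alpha,\,2]$$
in case (ii).

We write $E$ for positive factors, possibly different at each occurrence, with $|\log E|=O((\log N)^{1-\delta})$ uniformly over the epoch. They absorb constants and powers of $\log N$. In both cases, $E\le\gamma^{-1/2}$ for large $N$. By Lemma 1(c), replacing $\bar a,\bar\lambda$ by $a,\lambda$ in a power of an integer $m\le N'$ costs a factor $E$.

Fix $n$ in the epoch and put $\eta=n^{-\delta/\lambda}$. Since $a-\delta/\lambda=a/\lambda$, the definition of $N'$ gives
$$\frac{\eta\, r_N}{r_n}=\frac{n^{a/\lambda}}{N^a}\le E\gamma^{d+1},\qquad N^{-\delta}\le E\eta . \tag{4}$$

**Step 1: the distances are known.** By Taylor's formula, (H$_\delta$) and $\delta\le a$,
$$(x_m-x^*)^{\mathsf T}H(x_m-x^*)=(1+O(m^{-\delta}))\,r_m^2 .$$
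Also $\|\hat H-H\|\le E\eta$ and $\ell=En^{1/\lambda}$. So $|x_m-x^*|^2$ equals $r_m^2$ up to a relative error $E\eta$, both for $m\ge N/2$ and for $m\in\{\ell,2\ell\}$.

Next, $r_n/r_\ell=(\ell/n)^a\le E\eta$. Hence $u$ and $u'$ equal $r_\ell^2$ and $r_{2\ell}^2$ up to a relative error $E\eta$, and $|\log_2(u/u')-\alpha|\le E\eta$. It follows that
$$\big|\hat R_m-|x_m-x^*|^2\big|\le E\eta\,r_m^2\qquad(N/2\le m\le n). \tag{5}$$

**Step 2: the error along $V$.** Let $y$ solve the equations of Algorithm 3, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\hat H$. By (5), $x^*$ solves the equation of the pair $(l,m)$ up to an error $E\eta r_l^2$. Subtracting the two equations and multiplying by $l^{\bar a}$,
$$|\langle w_{lm},y-x^*\rangle|\le E\eta\,r_N .$$

The listed vectors have norm at most $E$, and each is at distance more than $\gamma$ from the span of the previous ones. The matrix they form therefore has singular values at most $E$, with product at least $\gamma^d$. Its least singular value is at least $\gamma^d/E$. So the $\hat H$-orthogonal projection of $y-x^*$ on $V$ has norm at most $E\gamma^{-d}\eta r_N$. By (4), this is at most $E\gamma r_n$.

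**Step 3: the error across $V$.** Since $y\in x_n+V$, the remaining component of $y-x^*$ has norm $\mathrm{dist}(x_n-x^*,V)$, measured with $|\cdot|$. It vanishes if $V=\mathbb R^d$.

Otherwise, let $t\ge n$ be the last count of the epoch at which $V$ has its present value. If $t>n$, the pair $(n,t)$ did not enlarge $V$, so $\mathrm{dist}(x_n-x_t,V)\le E\gamma r_n$. Hence
$$\mathrm{dist}(x_n-x^*,V)\le(1+o(1))\,r_t+E\gamma r_n .$$

In particular $y\to x^*$. So $y\in\mathcal D$ for large $N$, and $SR(y)=(1+o(1))|y-x^*|^2$. We obtain
$$\bar\rho_n\le\begin{cases}\gamma^{1/2}&\text{if }V=\mathbb R^d,\\ (1+o(1))(n/t)^\alpha+\gamma^{1/2}&\text{otherwise.}\end{cases} \tag{6}$$
This gives $\limsup\bar\rho_n\le1$.

The vector $w_{\lceil N/2\rceil,N}$ has norm at least $1/E>\gamma$. So $\dim V\ge1$ from the first count of the epoch, and at most $d-1$ values of $t$ occur in (6).

**Step 4: summing over the epochs.** In case (i), each value of $t$ contributes at most
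$$(1+o(1))\sum_{n\le t}\frac{(n/t)^\alpha}{n}=\frac1\alpha+o(1)$$
to the area. The terms $\gamma^{1/2}$ contribute $O(\gamma^{1/2}\log N)=o(1)$. So an epoch contributes at most $(d-1)/\alpha+o(1)$. The number of epochs begun by count $X$ is $(1+o(1))\log\log X/\log\lambda$. This proves (i).

In case (ii), call $n$ exceptional if $V\ne\mathbb R^d$ and $n>\gamma t$. For the other $n$, (6) and $n\le N^{2+o(1)}$ give
$$\bar\rho_n\le2\gamma^\alpha+\gamma^{1/2}\le n^{-2c},\qquad c=\tfrac18\kappa\min\{\alpha,\tfrac12\}.$$
The exceptional counts of an epoch have harmonic sum at most $(d-1)(1+\kappa\log N)$, and there are none if $d=1$. Over the epochs begun by count $X$, the values $\log N$ add up to at most $(\frac{\mu}{\mu-1}+o(1))\log X$. Finally, $\mu/(\mu-1)\le2\alpha/\delta$. ∎

#### 2.4.4 The exceptional budgets are necessary

In Step 3 above, a solver that stays in a hyperplane hides on which side of it $x^*$ lies. We now show that it can do so as often as Theorem 2 allows.

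**Theorem 3.** *Let $d\ge2$, $k\ge3$, $M\ge1$ and $\alpha>1-1/k$. Let $\mathcal D$ be the unit ball, and let the noise be standard Gaussian. Fix any portfolio; it may know all the parameters. For each statement below, there are a strongly convex $C^k$ function with an interior minimizer and $M$ deterministic solvers with best exponent $\alpha$ for which it holds.*

*(i) Given $0<\delta\le\alpha/2$: (H$_\delta$) holds and, a.s., $\limsup\rho_n\ge1$ and*
$$\liminf_{N\to\infty}\frac{A_N}{\log\log N}\ge\frac{d-1}{\alpha\log(1+2\delta/\alpha)} .$$

*(ii) Given any function $\omega(N)=o(\log N)$: (H) holds and, a.s., for all large $N$,*
$$\sum_{n\le N,\ \rho_n>1/2}\frac1n\ge\omega(N).$$

*If $\alpha>1$, the function can be taken to be $\|x-x^*\|^2$ plus a constant.*

The threshold $1-1/k$ is the minimax exponent of [12]. Above it, the solvers must carry information that the portfolio cannot obtain by itself. Ours are fixed sequences that depend on $f$, which (H) and the theorems of [5] allow.

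*Proof.* Let $T_1<T_2<\dots$ be integers, specified below, with $T_1$ large, $T_{j+1}\ge2T_j$ and $T_{j+1}/T_j\to\infty$. *Block* $j\ge2$ is the set of $n$ with $T_{j-1}<n\le T_j$. Let $e_1,e_2,\dots$ run cyclically through the standard basis. For signs $\sigma_j=\pm1$, put
$$h_j=(T_j^{-\alpha}-T_{j+1}^{-\alpha})^{1/2},\qquad z_j=\sum_{i\le j}\sigma_ih_ie_i,\qquad x^*=\lim_j z_j .$$
Then $h_j\sim T_j^{-a}$, $\sum_{i\ge j}h_i^2=T_j^{-\alpha}$ and $\sum_{i\ge j}h_i=O(T_j^{-a})$.

**Step 1: the function.** Since $\alpha>1-1/k$, we can choose $0\le\beta<1/(k-1)$ with $\alpha(1+\beta)>1$. Take $\beta=0$ if $\alpha>1$. Let $R_j=2T_j^{-a\beta}$. Let $\chi$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. With the standard inner product, define
$$f_\sigma(x)=\|x\|^2-2\sum_{j\ge1}\sigma_jh_j\,\langle e_j,x-z_{j-1}\rangle\,\chi\!\left(\frac{x-z_{j-1}}{R_j}\right).$$

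The $j$-th term has $C^k$ norm $O(h_jR_j^{1-k})=O(T_j^{-a(1-\beta(k-1))})$. So the series converges in $C^k$, and $\nabla^2f_\sigma\succeq I$ if $T_1$ is large.

For large $T_1$ we also have $\|x^*-z_{j-1}\|<R_j$ for all $j$. So each cutoff equals $1$ near $x^*$, and termwise differentiation gives $\nabla f_\sigma(x^*)=0$ and $\nabla^2f_\sigma(x^*)=2I$. Hence
$$SR(x)=\|x-x^*\|^2\,(1+O(\|x-x^*\|)). \tag{7}$$
If $\beta=0$, all the cutoffs equal $1$ on $\mathcal D$, and $f_\sigma$ is $\|x-x^*\|^2$ plus a constant.

**Step 2: the solvers.** All solvers query the origin and ignore the answers. The first recommends $x_n=0$ for $n\le T_1$ and, in block $j$,
$$x_n=z_{j-1}+(n^{-\alpha}-T_j^{-\alpha})^{1/2}\,e_{j-1}.$$
The others recommend $x_{\lceil n/2\rceil}$. In block $j$,
$$x_n-x^*=(n^{-\alpha}-T_j^{-\alpha})^{1/2}e_{j-1}-\sum_{i\ge j}\sigma_ih_ie_i .$$
The squares of the coefficients add up to $n^{-\alpha}$. Two terms are orthogonal unless their indices differ by a multiple of $d$, and then the larger index is at least $j+d-1$. With (7),
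$$SR(x_n)=n^{-\alpha}\left(1+O\big((n/T_{j+d-1})^a\big)+O(n^{-a})\right). \tag{8}$$
Since $d\ge2$ and $T_j/T_{j+1}\to0$, (H) holds, and the first solver is the unique optimal one.

**Step 3: the next sign is unpredictable.** Let the $\sigma_j$ be independent and uniform. Let $\mathcal F_j$ be generated by $\sigma_1,\dots,\sigma_{j-1}$ and by everything the portfolio has seen or drawn up to budget $T_j$.

The first $T_j$ recommendations of the solvers depend only on $\sigma_1,\dots,\sigma_{j-1}$. If two sign sequences agree before index $j$, their functions differ uniformly by
$$O\Big(\sum_{i\ge j}h_iR_i\Big)=O\big(T_j^{-a(1+\beta)}\big).$$
By the chain rule, the Kullback–Leibler divergence between the two laws of the history up to budget $T_j$ is $O(T_j^{1-\alpha(1+\beta)})$. By Pinsker's inequality and convexity of total variation,
$$\mathbb E\,\big|\mathbb E[\sigma_j\mid\mathcal F_j]\big|=O\big(T_j^{(1-\alpha(1+\beta))/2}\big).$$
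This is summable, so $\sum_j|\mathbb E[\sigma_j\mid\mathcal F_j]|<\infty$ a.s.

Let $Y_j\in[-1,1]$ be $\mathcal F_j$-measurable. The variables $(\sigma_j-\mathbb E[\sigma_j\mid\mathcal F_j])Y_j$ are bounded martingale differences. By the strong law for martingales,
$$\frac1J\sum_{j\le J}\sigma_jY_j\to0\quad\text{a.s.} \tag{9}$$

**Step 4: the regret in a block.** For $n$ in block $j$, let $\xi_n$ be $\langle\hat x_n-z_{j-1},e_j\rangle/h_j$ clipped to $[-1,1]$. It is $\mathcal F_j$-measurable. Since $\langle x^*-z_{j-1},e_j\rangle/h_j=\sigma_j+o(1)$,
$$\|\hat x_n-x^*\|\ge h_j\,(|\xi_n-\sigma_j|-o(1)).$$
By convexity, $SR$ increases along rays from $x^*$. So (7) and (8) give, uniformly in the block,
$$\rho_n\ge(n/T_j)^\alpha\big((\xi_n-\sigma_j)^2-o(1)\big)\ge(n/T_j)^\alpha\big(1-2\sigma_j\xi_n-o(1)\big). \tag{10}$$

**Step 5: proof of (i).** Take $T_j=\lceil T_0^{\,\lambda^{j/(d-1)}}\rceil$ with $T_0$ large. Then $T_{j+d-1}\ge(T_j/2)^\lambda$. As $a(\lambda-1)=\delta\le a$, (8) gives (H$_\delta$).

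Let $Y_j$ be the average of $\xi_n$ over block $j$, with weights proportional to $n^{\alpha-1}$. By (10), block $j$ contributes at least $(1-2\sigma_jY_j)/\alpha-o(1)$ to the area. By (9), the first $J$ blocks contribute at least $(1-o(1))J/\alpha$. The number of blocks completed by budget $N$ is
$$(1+o(1))\,\frac{(d-1)\log\log N}{\log\lambda},$$
which gives the bound on $A_N$.

Taking instead $Y_j=\xi_{T_j}$ shows that the averages of the $\rho_{T_j}$ have lower limit at least $1$. Hence $\limsup\rho_n\ge1$.

**Step 6: proof of (ii).** Let $T_{j+1}/T_j$ tend to infinity so slowly that the number $J(N)$ of blocks completed by budget $N$ satisfies $\omega(N)=o(J(N))$. This is possible because $\omega(N)=o(\log N)$.

Let $I_j$ be the set of $n$ in block $j$ with $(n/T_j)^\alpha\ge3/4$. Its harmonic sum tends to $\theta=\alpha^{-1}\log(4/3)$. Put $\mathrm{sign}(0)=1$. By (10), for large $j$, we have $\rho_n>1/2$ whenever $n\in I_j$ and $\mathrm{sign}(\xi_n)\ne\sigma_j$.

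The indicator of $\mathrm{sign}(\xi_n)\ne\sigma_j$ is $(1-\sigma_j\,\mathrm{sign}(\xi_n))/2$. Apply (9) with $Y_j$ the average of $\mathrm{sign}(\xi_n)$ over $I_j$, with weights proportional to $1/n$. The sum in (ii) is then at least $(\theta/2-o(1))J(N)$, which eventually exceeds $\omega(N)$.

In both parts, the conclusion holds a.s. over the signs and the run. By Fubini's theorem, it holds a.s. for some fixed sign sequence. ∎

**Corollary 1 (The exact constant).** *Let $d\ge1$, $k\ge3$, $\alpha>1-1/k$ and $0<\delta\le(k-2)/(2k)$. Consider the unit ball with standard Gaussian noise, and the instances satisfying (N$_k$) and (H$_\delta$) with best exponent $\alpha$. The least $\Gamma$ such that some portfolio has $\limsup A_N/\log\log N\le\Gamma$ a.s. on every instance is*
$$\Gamma=\frac{d-1}{\alpha\log(1+2\delta/\alpha)} .$$
*The same holds if the functions are required to be strongly convex and $C^k$ on the whole ball.*

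*Proof.* The conditions imply $\delta<\alpha/2$. Apply Theorem 2(i) and, if $d\ge2$, Theorem 3(i). ∎

#### 2.4.5 The restrictions in Theorem 1 are necessary

In both examples, $\alpha>1$, $M=1$ and the noise is standard Gaussian. The solver ignores its evaluations.

**Example 1 (Smoothness cannot be dropped).** *Let $\mathcal D=[-1,1]^2$. For every portfolio, there are a function $\|x-x^*\|_\infty^2$ and a solver with regret exactly $n^{-\alpha}$ such that, a.s., $\overline{\mathrm{ld}}\{n:\rho_n\ge1/324\}\ge1/2$.*

*Proof.* Let $z_j=\sum_{i\le j}\sigma_i3^{-i}$, $x^*=(0,\lim z_j)$ and $T_j=\lfloor3^{(j-1)/a}\rfloor$. For $T_{j-1}<n\le T_j$, the solver recommends $(n^{-a},z_{j-1})$. The error in the second coordinate is at most $3^{1-j}\le n^{-a}$, so the regret is $n^{-\alpha}$.

Changing the signs from index $j$ on changes the function by $O(3^{-j})$. Also $T_j9^{-j}$ decreases geometrically, since $\alpha>1$. So (9) holds, by the same proof.

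Suppose that the second coordinate of $\hat x_n$, minus $z_{j-1}$, has a sign different from $\sigma_j$. Then $\|\hat x_n-x^*\|_\infty\ge3^{-j}/2\ge n^{-a}/18$. The harmonic sums of the blocks tend to $(\log3)/a$. As in Step 6, such $n$ have logarithmic density $1/2$. Fubini's theorem fixes the signs. ∎

**Example 2 (Part (ii) cannot hold with $\zeta=0$).** *Let $\mathcal D$ be the unit ball, $d\ge2$ and $\epsilon\in(0,1)$. Consider the instances satisfying (H) with exponent $\alpha$ and $f=\|x-x^*\|^2$. Suppose that a portfolio has $\overline{\mathrm{ld}}\{n:\rho_n>\epsilon\}=0$ a.s. on all of them. Then, on one of them, a.s. $\limsup\rho_n\ge(2-\sqrt\epsilon)^2>1$.*

*Proof.* We build instances $i=1,2,\dots$ with minimizers $c_i$, and budgets $n_0<n_1<\dots$. Take $c_1=0$ and $n_0$ large, with $x_n=0$ for $n\le n_0$.

Instance $i$ keeps the recommendations already defined up to $n_{i-1}$. Afterwards, with $K=2^i$, it recommends for $K^{j-1}<n\le K^j$ the point
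$$x_n=c_i+K^{-ja}e_j+(n^{-\alpha}-K^{-j\alpha})^{1/2}e_{j-1},$$
whose regret is exactly $n^{-\alpha}$.

The $n$ that lie in some interval $((1-1/K)K^j,K^j]$ have positive logarithmic density. By dominated convergence, there are arbitrarily large such $n$ with $\mathbb P(\rho_n>\epsilon)\le2^{-i}$ on instance $i$. Choose one as $n_i$, let $j$ be its index, and put
$$c_{i+1}=c_i+2K^{-ja}e_j .$$
Moving the minimizer from $c_i$ to $c_{i+1}$ preserves its distance to $x_n$ for $K^{j-1}<n\le n_i$. For $n\le K^{j-1}$, it changes this distance by at most $2K^{-a}n^{-a}$.

Let the $n_i$ grow so fast that $x^*=\lim c_i$ satisfies $\|x^*-c_{i+1}\|\le2^{-i}n_i^{-a}$. Then the limit instance satisfies (H), and $\|x^*-c_i\|=(2+o(1))n_i^{-a}$.

Up to budget $n_i$, the limit instance has the same solver as instance $i$, and the two functions differ by $O(n_i^{-a})$. So the two laws of the history are at total variation distance $O(n_i^{(1-\alpha)/2})$, which is summable. By Borel–Cantelli, on the limit instance, a.s. $\|\hat x_{n_i}-c_i\|\le\sqrt\epsilon\,n_i^{-a}$ for all large $i$. The triangle inequality concludes. ∎

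## 3 Conclusion

Under the power-law hypothesis of [5] with a unique best solver, a zero shift is not the limit. On smooth functions with power growth, every negative shift is attainable at almost all budgets, and the extrapolation costs a vanishing share of the evaluations. What remains is a geometric obstruction. In each epoch, a fast solver can hide $d-1$ coordinates of the optimum one after the other, and each costs an area $1/\alpha$. In the range of Corollary 1, this accounts exactly for the best achievable performance.

The results are asymptotic, and we make no claim about the running time of Algorithm 2. They depend on the two-sided form of (H). They therefore do not apply to solvers whose rescaled error keeps fluctuating, such as stochastic approximation in its asymptotically normal regime [11]. For such solvers, averaging and extrapolation raise different questions [3, 4]. We do not know whether the constant of Corollary 1 can be reached without knowing $\delta$, or what replaces it at a degenerate minimum.
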